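# On the optimality of the directional breakdown point of spatial quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konen and Paindaveine showed that, when outliers escape in direction $v$, the spatial quantile of order $\alpha$ in direction $u$ has asymptotic breakdown point $(1-\alpha^2)/\{2(1+\alpha u'v)\}$. We study how far this can be improved, for $\alpha\in(0,1)$ and in any dimension $d\ge2$. Among M-estimators with a convex, Lipschitz and coercive loss, no uniform improvement exists: a loss that does at least as well in every direction agrees at infinity with a multiple of the spatial quantile loss. If a small decrease $\varepsilon$ is tolerated, then the largest possible increase is of exact order $\varepsilon^{1/4}$, uniformly in $d$. We then prove a lower bound for all such M-estimators with global breakdown point $(1-\alpha)/2$. For some pair of opposite directions, their two breakdown points sum to at most $1-\alpha^2/15$, whereas equivariance allows the sum to be one. As $\alpha\to0$, the smallest possible worst-case shortfall is $(4/\pi^2+o(1))\alpha^2$. Finally, restricting spatial quantiles to the convex hull of the data yields the breakdown point $(1-\alpha u'v)/2$, on which no translation-equivariant estimator improves uniformly.

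**Keywords:** Admissibility, Blaschke–Santaló inequality, Breakdown point, M-estimators, Spatial quantiles

## 1. Introduction

Convex optimization provides one of the main routes to multivariate quantiles, and its best-known outcome is the concept of *spatial quantiles*; see [2] and [7]. For $\alpha\in[0,1)$ and $u$ in the unit sphere $\mathcal S^{d-1}$ of $\mathbb R^d$, the spatial quantile $\mu_{\alpha,u}$ of a sample $x_1,\ldots,x_n$ minimizes

$$\mu\mapsto\frac1n\sum_{i=1}^n h_{\alpha,u}(x_i-\mu),\qquad h_{\alpha,u}(z):=\|z\|+\alpha u'z. \tag{1.1}$$

The breakdown point (BDP) of the spatial median, which corresponds to $\alpha=0$, was obtained in [10]. Konen and Paindaveine [9] proved that, up to rounding, the BDP of $\mu_{\alpha,u}$ is $(1-\alpha)/2$. They also showed that it becomes

$$b_{\alpha,u}(v):=\frac{1-\alpha^2}{2(1+\alpha u'v)} \tag{1.2}$$

when the outliers must escape in a given direction $v$. A random direction is nearly orthogonal to $u$ in high dimensions, so they regard $(1-\alpha^2)/2$ as the "practical" BDP there. By another argument, they obtained the upper bound $(1-\alpha u'v)/2$, which for $\alpha>0$ is attained only at $v=\pm u$.

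Global BDPs have been studied for several related concepts, including M-quantiles in Hilbert spaces ([8]), quantiles on Hadamard manifolds ([13]) and transport-based quantiles ([1]). Closest to our setting, Comăneci and Plastria [3] replaced $h_{\alpha,u}$ with an arbitrary gauge $h$ and obtained the BDP $1/(1+\sigma)$, where $\sigma=\max_{z\neq0} h(z)/h(-z)$. Many losses therefore share the global BDP of a spatial quantile. One might expect this freedom to leave room for improving (1.2), all the more so since (1.2) lies below a natural upper bound. We are not aware of earlier work comparing estimators through their BDPs in all directions.

The goal of this work is to make that comparison. In Section 2, we compute the directional BDP of M-estimators with a convex, Lipschitz and coercive loss. In Section 3, we show that, for $\alpha>0$, none of them improves uniformly on (1.2), and we obtain the sharp rate at which losses in some directions can be traded for gains in others. In Section 4, we bound from below the distance between all these M-estimators and the limit set by translation equivariance, with a constant that is sharp as $\alpha\to0$. In Section 5, we reach that limit with a constrained estimator. Section 6 offers final comments, and the proofs are in the appendices.

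## 2. The directional BDP of convex M-estimators

Throughout, $d\ge2$. A *contamination of size $\ell$* of $x_1,\ldots,x_n$ is a sequence of samples in which $\ell$ given observations are replaced with points $y_i^{(k)}$, $k\in\mathbb N$. It is *in direction $v\in\mathcal S^{d-1}$* if $\|y_i^{(k)}\|\to\infty$ and $y_i^{(k)}/\|y_i^{(k)}\|\to v$ for each replaced observation.

For an estimator $T$, we let $\mathrm{BDP}_v(T)$ be the smallest $\ell/n$ such that $T$ is unbounded along some contamination of size $\ell$ in direction $v$. Dropping the restriction on the direction gives the global breakdown point $\mathrm{BDP}(T)$. The sample is omitted from the notation. The argument behind Theorem 2.1 of [10] gives the following benchmark.

**Proposition 2.1.** *Fix a sample of size $n$ and a translation-equivariant estimator $T$. Then, $\mathrm{BDP}_v(T)+\mathrm{BDP}_{-v}(T)\le1+1/n$ for any $v\in\mathcal S^{d-1}$.*

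In the sequel, a *loss* is a convex and Lipschitz function $\rho:\mathbb R^d\to\mathbb R$ such that $\rho(z)\to\infty$ as $\|z\|\to\infty$. The M-estimator $T_\rho$ is the barycentre of the minimizers of $\mu\mapsto\frac1n\sum_i\rho(x_i-\mu)$. The recession function

$$h(z):=\lim_{t\to\infty}\rho(tz)/t$$

is the support function of a convex body $K$ containing the origin in its interior. Any such body arises in this way, since one may take $\rho=h$. We write

$$\|y\|_K:=\min\{t\ge0:y\in tK\}=\max_{z\ne0}\frac{y'z}{h(z)},\qquad F(v):=\{y\in K:v'y=h(v)\}=\partial h(v).$$

We call $v$ *regular* if the face $F(v)$ is a singleton, which holds for almost every $v$. Finally, define

$$\omega(v):=\max\{t\ge0:-tF(v)\subset K\},\qquad b_\rho(v):=\frac{\omega(v)}{1+\omega(v)}=\min_{y\in F(v)}\frac1{1+\|-y\|_K}. \tag{2.1}$$

For regular $v$, draw the chord of $K$ that starts at $F(v)$ and passes through the origin. Then $b_\rho(v)$ is the fraction of this chord lying beyond the origin.

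**Proposition 2.2.** *Fix a loss $\rho$, a sample of size $n$ and $v\in\mathcal S^{d-1}$. Then, the following holds.*

*(i) $b_\rho(v)\le\mathrm{BDP}_v(T_\rho)\le b_\rho(v)+1/n$.*

*(ii) If $v$ is regular and $\ell/n>b_\rho(v)$, then $\|T_\rho\|\to\infty$ along every contamination of size $\ell$ in direction $v$.*

*(iii) With $\sigma:=\max_{z\neq0}h(z)/h(-z)$, we have $\min b_\rho=1/(1+\sigma)$ and $\min b_\rho\le\mathrm{BDP}(T_\rho)\le\min b_\rho+1/n$.*

For gauges, Part (iii) is the result of [3], and our proof uses similar subgradient arguments. Part (ii) shows that, for almost every $v$, it is enough to place all outliers at $Rv$ with $R\to\infty$, as in [9].

For spatial quantiles, $K$ is the unit ball centred at $\alpha u$ and $F(v)=\{v+\alpha u\}$. The intersecting chords theorem gives $\omega(v)=(1-\alpha^2)/\|v+\alpha u\|^2$, so that (2.1) reduces to (1.2).

## 3. A rigidity result and a sharp trade-off

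Our first main result states that (1.2) cannot be improved by changing the loss.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$ and $u\in\mathcal S^{d-1}$. Let $\rho$ be a loss such that $b_\rho(v)\ge b_{\alpha,u}(v)$ for almost every $v$. Then, there exists $\kappa>0$ such that*

$$\lim_{t\to\infty}\frac{\rho(tz)}t=\kappa(\|z\|+\alpha u'z)\qquad\text{for all }z\in\mathbb R^d.$$

*In particular, $b_\rho=b_{\alpha,u}$ everywhere.*

No smoothness or rotational symmetry of $\rho$ is assumed, so the Euclidean norm is forced by robustness alone. The restriction $\alpha>0$ is necessary, since every norm has $b_\rho\equiv1/2$.

Not all convex losses enjoy such a property. Take $u=(1,0,\ldots,0)'$, let $q(t):=|t|+\alpha t$, and consider

$$\rho_1(z):=q(z_1)+\sum_{j\ge2}|z_j|,\qquad \rho_2(z):=\Big(q(z_1)^2+\sum_{j\ge2}z_j^2\Big)^{1/2}.$$

The loss $\rho_1$ defines a componentwise quantile, and its body is a box. Thus, $b_{\rho_1}(v)=(1-\alpha)/2$ for $v_1\ge0$ and $b_{\rho_1}(v)=1/2$ for $v_1<0$. The body of $\rho_2$ consists of two half-ellipsoids, which gives $b_{\rho_2}\ge(1-\alpha)/2$ everywhere, $b_{\rho_2}(v)\ge1/2$ for $v_1\le0$, and $b_{\rho_2}(\pm u)=(1\mp\alpha)/2$. Hence, $\rho_2$ strictly dominates $\rho_1$. It also matches the spatial quantile at $\pm u$ and beats it on $\{u\}^\perp$. By Theorem 3.1, it must do worse in some other directions.

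The next result quantifies this trade-off. Theorem 3.1 is the case $\varepsilon=0$ of Part (i).

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $u\in\mathcal S^{d-1}$. There exist $C,\varepsilon_0>0$, depending on $\alpha$ only, such that the following holds.*

*(i) Let $\varepsilon\ge0$, and let $\rho$ be a loss with $b_\rho\ge b_{\alpha,u}-\varepsilon$ almost everywhere. Then, for some $\kappa>0$ and all $v\in\mathcal S^{d-1}$,*

$$1-C\varepsilon^{1/2}\le\frac{h(v)}{\kappa h_{\alpha,u}(v)}\le1\qquad\text{and}\qquad b_\rho(v)\le b_{\alpha,u}(v)+C\varepsilon^{1/4}.$$

*(ii) For any $\varepsilon\in(0,\varepsilon_0]$, there exists a loss $\rho$ such that $b_\rho\ge b_{\alpha,u}-\varepsilon$ everywhere and*

$$b_\rho(v)\ge\frac{1-\alpha^2}2+C^{-1}\varepsilon^{1/4}\qquad\text{for all }v\perp u.$$

Thus, giving up at most $\varepsilon$ in each direction can raise the practical BDP of [9] by an amount of order $\varepsilon^{1/4}$, and by no more.

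The proof works in planes containing $u$. Pairing the two endpoints of each chord through the origin turns the assumption into a linear differential inequality for $h/h_{\alpha,u}$ with a shifted argument. When $\varepsilon=0$, this inequality makes a certain periodic function non-decreasing between its singularities. Convexity of $h$ at $-u$ prevents this function from jumping down, so it must be constant; see Appendix B.

## 4. A lower bound for all convex losses

Although they cannot be dominated by another loss, spatial quantiles do not reach the benchmark in Proposition 2.1. Indeed,

$$1-b_{\alpha,u}(v)-b_{\alpha,u}(-v)=\frac{\alpha^2\{1-(u'v)^2\}}{1-\alpha^2(u'v)^2},$$

whose maximal value is $\alpha^2$. For a general loss, we measure this shortfall by

$$\mathrm{gap}(\rho):=\operatorname*{ess\,sup}_{v\in\mathcal S^{d-1}}\{1-b_\rho(v)-b_\rho(-v)\}.$$

The gap has a concrete meaning. Let $\pm v$ be regular, and shift a fraction $c$ of the sample by $Rv$. If $b_\rho(v)<c<1-b_\rho(-v)$, then Proposition 2.2(ii) and equivariance show that $T_\rho$ moves infinitely far from *both* clusters as $R\to\infty$.

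It is known that asymmetric gauges may place minimizers off the line carrying the data; see Remark 3.3 in [3], and [6] for the two-point problem. Our second main result gives a universal lower bound on the range of proportions for which this happens.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$, and let $\rho$ be a loss with $\min b_\rho=(1-\alpha)/2$. Then, for any $\beta\in(0,\alpha]$,*

$$\mathrm{gap}(\rho)\ge\frac{(1-\beta^2)\Lambda^2}{\pi^2+2(1+\beta)\Lambda^2},\qquad\text{where }\Lambda:=\log\frac{1+\beta}{1-\beta}.$$

The proof follows the corners of the bodies $tK\cap(-K)$ as $t$ varies, and concludes with the Blaschke–Santaló inequality; see Appendix C. A matching construction shows that the constant $\pi^2$ is the right one.

**Theorem 4.2.** *Let $G(\alpha)$ be the infimum of $\mathrm{gap}(\rho)$ over all losses on $\mathbb R^d$ with $\min b_\rho=(1-\alpha)/2$. Then,*

$$\frac{\alpha^2}{15}<G(\alpha)\le\alpha^2\quad\text{for all }\alpha\in(0,1),\qquad\text{and}\qquad\lim_{\alpha\to0}\frac{G(\alpha)}{\alpha^2}=\frac4{\pi^2}.$$

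The gap of spatial quantiles is therefore optimal up to an absolute factor, for all orders and dimensions. As $\alpha\to0$, the best factor by which another loss can reduce it tends to $\pi^2/4$.

## 5. Closing the gap: a constrained approach

The interpretation of the gap suggests forbidding the estimator to leave the data, which spatial quantiles can do (see [5]). Let $\bar\mu_{\alpha,u}$ be the barycentre of the minimizers of (1.1) over the convex hull of $x_1,\ldots,x_n$. This estimator is translation-equivariant and is still defined by a convex program. Its constraint depends on the data, so Sections 3–4 do not apply to it.

**Theorem 5.1.** *Fix $\alpha\in[0,1)$ and $u\in\mathcal S^{d-1}$. Then, the following holds.*

*(i) For any sample of size $n$ and any $v\in\mathcal S^{d-1}$, we have $\mathrm{BDP}(\bar\mu_{\alpha,u})\ge(1-\alpha)/2$ and*

$$\frac{1-\alpha u'v}2\le\mathrm{BDP}_v(\bar\mu_{\alpha,u})\le\frac{1-\alpha u'v}2+\frac1n. \tag{5.1}$$

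*(ii) Any translation-equivariant estimator that satisfies the lower bound in (5.1) for all $v$ also satisfies the upper bound for all $v$.*

*(iii) Let the observations be i.i.d. from a distribution $P$ whose spatial quantile $\mu_{\alpha,u}(P)$ is an interior point of the convex hull of its support. Then, almost surely, $\bar\mu_{\alpha,u}=\mu_{\alpha,u}$ for $n$ large enough.*

The upper bound in Theorem 3.1 of [9], which is not sharp for spatial quantiles, is thus the asymptotic directional BDP of their constrained version. In particular, the practical BDP rises from $(1-\alpha^2)/2$ to $1/2$. Under the condition in (iii), this leaves the asymptotic distribution unchanged.

## 6. Wrap up and final comments

The room for improvement in (1.2) depends on the class of competitors. Among the M-estimators of Section 2, there is none for $\alpha>0$, and approximate improvements obey a fourth-root law. Among translation-equivariant estimators, (1.2) can be raised to $(1-\alpha u'v)/2$, which is itself unimprovable.

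Two questions remain open. (1) We determined $G(\alpha)$ sharply only as $\alpha\to0$, and the constant $15$ is not optimized. (2) Spatial quantiles cannot be dominated by another loss, whereas componentwise quantiles can. It would be interesting to characterize the losses that cannot be dominated.

## Appendix A: Proofs for Section 2

PROOF OF PROPOSITION 2.1. Let $\ell:=n\,\mathrm{BDP}_v(T)-1$. Adding $kv$ to the first $\ell$ observations keeps $T$ bounded. By equivariance, subtracting $kv$ from the other $n-\ell$ observations instead makes $T$ unbounded. Hence, $\mathrm{BDP}_{-v}(T)\le(n-\ell)/n$. □

We will use two facts from convex analysis.

(F1) The gradient $\nabla h$ is continuous on the set of regular directions. For any $v$, the face $F(v)$ is the closed convex hull of the limits of $\nabla h(v_j)$ along regular $v_j\to v$. See Theorems 25.5–25.6 in [11].

(F2) All subgradients of $\rho$ belong to $K$. If $\|z_k\|\to\infty$, $z_k/\|z_k\|\to v$ and $g_k\in\partial\rho(z_k)$, then all limit points of $(g_k)$ belong to $F(v)$.

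For (F2), note that $g\in\partial\rho(z)$ gives $g'w\le\{\rho(z+tw)-\rho(z)\}/t\to h(w)$ for all $w$. Moreover, $g_k'z_k\ge\rho(z_k)-\rho(0)$, and $\rho(z_k)/\|z_k\|\to h(v)$ because $\rho$ is Lipschitz.

**Lemma A.1.** *Consider a contamination of size $\ell=cn$, with objective functions $M_k$. Assume that $\|\mu_k\|\to\infty$, that $\mu_k/\|\mu_k\|\to e$, and that $M_k(\mu_k)-M_k(0)$ is bounded above. Then, there exists $y\in K$ such that*

$$(1-c)h(-e)\le c\,y'e,\qquad\text{hence}\qquad c\ge\frac1{1+\|-y\|_K}.$$

*If the contamination is in direction $v$, then one can take $y\in F(v)$.*

PROOF OF LEMMA A.1. Pick a subgradient of $\rho$ at each of the $\ell$ new observations, and let $g_k$ be their average. Summing over the unchanged observations, we have

$$M_k(\mu_k)-M_k(0)\ge\frac1n\sum_i\{\rho(x_i-\mu_k)-\rho(x_i)\}-c\,g_k'\mu_k.$$

Divide by $\|\mu_k\|$ and pass to a subsequence along which the subgradients converge. With (F2), this gives the first inequality. The second follows from $y'e\le\|-y\|_K\,h(-e)$. □

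PROOF OF PROPOSITION 2.2. Lemma A.1 gives the lower bounds in (i) and (iii).

For (ii), let $c=\ell/n$ and assume that $T_\rho$ is bounded along a subsequence. By the first-order condition, suitable subgradients of $\rho$ at the $n$ residuals sum to zero. Taking limits and using (F2) yields $-c\nabla h(v)\in(1-c)K$. This means that $c\le b_\rho(v)$, a contradiction.

Now let $v$ be arbitrary and $\ell/n>b_\rho(v)$. By (F1) and the convexity of $y\mapsto\|-y\|_K$, there exist regular $v_j\to v$ with $b_\rho(v_j)<\ell/n$. By (ii), we can choose $R_j\ge j$ such that moving $\ell$ observations to $R_jv_j$ gives $\|T_\rho\|\ge j$. This is a contamination in direction $v$, which proves the upper bounds in (i) and (iii).

Finally, the faces cover the boundary of $K$, and $\max_{y\in K}\|-y\|_K=\max_{z\neq0}h(-z)/h(z)=\sigma$. Thus, $\min b_\rho=1/(1+\sigma)$. □

## Appendix B: Proofs for Section 3

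We write $h_0,K_0,\omega_0,b_0$ for the quantities associated with $\mu_{\alpha,u}$. The letter $C$ denotes positive constants that depend on $\alpha$ only and may change from line to line.

Fix a plane $\Pi$ with orthonormal basis $(u,u_\perp)$, and let $e(\theta):=(\cos\theta)u+(\sin\theta)u_\perp$. Define the following functions of $\theta$:

$$\gamma:=\arcsin(\alpha\sin\theta),\qquad r:=\cos\gamma+\alpha\cos\theta,\qquad\phi:=\theta+\gamma,\qquad v:=e(\phi).$$

A dot denotes differentiation, and a star denotes evaluation at $\theta+\pi$. Then $\gamma^*=-\gamma$, $rr^*=1-\alpha^2$ and $1-\alpha\le r\le1+\alpha$. Also, $\dot\phi=r/\cos\gamma>0$, so $v$ parametrizes the unit circle of $\Pi$. Resolving along $e(\theta)$ and $e(\theta+\pi/2)$ gives

$$v+\alpha u=r\,e(\theta),\qquad -v^*=e(\theta-\gamma),\qquad h_0(v)=r\cos\gamma,\qquad\omega_0(v)=r^*/r.$$

Given a loss with recession function $h$, define, wherever this makes sense,

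$$f:=\frac{h(v)}{h_0(v)},\qquad\eta:=f^*-f+\frac{2\sin\gamma\cos^2\gamma}r\,\dot f,\qquad Y:=\frac{f-f^*}{\tan\gamma}.$$

Note that $Y$ is $\pi$-periodic.

**Lemma B.1.** *Assume that $f$ is differentiable at $\theta$. Then, the orthogonal projection onto $\Pi$ of any $y\in F(v)$ is*

$$z=fr\,e(\theta)+\dot f\cos^2\gamma\;e(\phi+\pi/2), \tag{B.1}$$

*and, for any real $t$,*

$$h(v^*)+t\,\omega_0(v)\,z'v^*=r^*\cos\gamma\,\{t\eta-(t-1)f^*\}. \tag{B.2}$$

*If $\theta\notin\pi\mathbb Z$, then*

$$\dot f=\frac r{2\cos^3\gamma}\Big(Y+\frac\eta{\tan\gamma}\Big). \tag{B.3}$$

*If, in addition, $f$ is differentiable at $\theta+\pi$, then*

$$\dot Y=\frac{r\eta+r^*\eta^*}{2\sin^2\gamma\cos\gamma}. \tag{B.4}$$

PROOF OF LEMMA B.1. The projection of $y$ is a subgradient of $h|_\Pi$ at $v$, hence is its gradient. The product rule gives

$$z=f\nabla h_0(v)+h_0(v)(\dot f/\dot\phi)\,e(\phi+\pi/2),$$

which is (B.1). Consequently,

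$$-z'v^*=fr\cos\gamma-\dot f\cos^2\gamma\sin2\gamma=r\cos\gamma\,(f^*-\eta).$$

Since $h(v^*)=f^*r^*\cos\gamma$, this yields (B.2). Identity (B.3) is the definition of $\eta$ rearranged. Subtracting from (B.3) its starred version gives

$$\frac d{d\theta}(Y\tan\gamma)=\frac{\alpha\cos\theta}{\cos^3\gamma}\,Y+\frac{r\eta+r^*\eta^*}{2\sin\gamma\cos^2\gamma}.$$

The derivative of $\tan\gamma$ is $\alpha\cos\theta/\cos^3\gamma$, so the terms in $Y$ cancel and (B.4) follows. □

PROOF OF THEOREMS 3.1 AND 3.2(i). By enlarging $C$, we may assume that $\varepsilon$ is small. Rescaling $\rho$ does not change $b_\rho$, so we may also assume that $\max h/h_0=1$. Then $K\subset K_0$ and $0<f\le1$.

*Step 1: a differential inequality.* Since $(1-\alpha)/2\le b_0\le(1+\alpha)/2$, the assumption gives $\omega\ge t\omega_0$ almost everywhere, with $t=1-C\varepsilon\ge1/2$. In other words,

$$-t\,\omega_0(v)F(v)\subset K$$

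for almost every $v$. By (F1) and the continuity of $\omega_0$, this extends first to all regular $v$, then to all $v$. The left-hand side of (B.2) is therefore non-negative. In any plane $\Pi$ containing $u$, we obtain

$$\eta\ge-C\varepsilon\quad\text{wherever $f$ is differentiable.} \tag{B.5}$$

*Step 2: convexity at $-u$.* The function $f(\theta)=\max_{y\in K}y'v(\theta)/h_0(v(\theta))$ is a maximum of functions whose first two derivatives are bounded by $C$. Thus, $f$ is $C$-Lipschitz and $f(\theta)+C\theta^2$ is convex.

Fix $\tau\in(\sqrt\varepsilon,1)$ such that $f$ is differentiable at $\pi\pm\tau$. The function $2\cos^3\gamma/r$ takes the same value $a\in(0,C]$ at these two points, while $\tan\gamma(\pi-\tau)=-\tan\gamma(\pi+\tau)\ge\tau/C$. Hence, (B.3) and (B.5) give

$$Y(\pi-\tau)\le a\dot f(\pi-\tau)+C\varepsilon/\tau,\qquad Y(\pi+\tau)\ge a\dot f(\pi+\tau)-C\varepsilon/\tau.$$

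The convexity property above gives $\dot f(\pi-\tau)-\dot f(\pi+\tau)\le C\tau$. Since $Y$ is $\pi$-periodic and $\varepsilon<\tau^2$, we conclude that

$$Y(\pi-\tau)-Y(\tau)\le C\tau. \tag{B.6}$$

*Step 3: integration.* Let $E:=[\tau,\pi-\tau]\cup[\pi+\tau,2\pi-\tau]$. As $Y$ is Lipschitz on $[\tau,\pi-\tau]$, (B.4) and (B.6) yield

$$\int_E\frac{r\eta}{2\sin^2\gamma\cos\gamma}\,d\theta\le C\tau.$$

By (B.5), the negative part of the integrand has integral at most $C\varepsilon/\tau\le C\tau$. Therefore,

$$\int_E\frac{|\eta|}{\sin^2\gamma}\,d\theta\le C\tau.$$

By (B.4), it follows that $|Y-Y_0|\le C\tau$ on $E$, where $Y_0:=Y(\pi/2)$. Then (B.3) gives

$$\int_E\Big|\dot f-\frac{rY_0}{2\cos^3\gamma}\Big|\,d\theta\le C\tau. \tag{B.7}$$

Since $f$ is $2\pi$-periodic and $C$-Lipschitz, $|\int_E\dot f\,d\theta|\le C\tau$. On the other hand, $\int_E r/(2\cos^3\gamma)\,d\theta\ge(1-\alpha)(\pi-2)$. Thus, (B.7) implies first that $|Y_0|\le C\tau$, and then that $\int_0^{2\pi}|\dot f|\,d\theta\le C\tau$.

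Letting $\tau$ decrease to $\sqrt\varepsilon$ shows that the oscillation of $f$ is at most $C\sqrt\varepsilon$. Every direction lies in a plane containing $u$, so

$$(1-\zeta)h_0\le h\le h_0\quad\text{on }\mathbb R^d,\qquad\zeta:=C\sqrt\varepsilon.$$

This is the first claim of Theorem 3.2(i). For $\varepsilon=0$, it proves Theorem 3.1.

*Step 4: the gain.* Fix $v\in\mathcal S^{d-1}$ and $y\in F(v)$. Since $\|y-\alpha u\|\le1$,

$$\|y-(v+\alpha u)\|^2\le2-2v'(y-\alpha u)=2\{h_0(v)-h(v)\}\le4\zeta.$$

As $K_0$ contains the centred ball of radius $1-\alpha$, we get

$$\|-y\|_K\ge\|-y\|_{K_0}\ge\|-(v+\alpha u)\|_{K_0}-\frac{2\sqrt\zeta}{1-\alpha}.$$

By (2.1), $b_\rho(v)\le b_0(v)+2\sqrt\zeta/(1-\alpha)$, which establishes the result. □

PROOF OF THEOREM 3.2(ii). We prescribe $Y$ and recover the loss from it.

*Step 1: construction.* Let $\theta_0:=\arctan(1/\alpha)\in(\pi/4,\pi/2)$, so that $v(\theta_0)=u_\perp$. Fix a smooth even function $\chi$, supported on $[-1,1]$, with $0\le\chi\le\chi(0)=1$. For small $\lambda,\delta>0$, let $Y$ be the odd $\pi$-periodic function satisfying, on $[-\pi/2,\pi/2]$,

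$$\dot Y(\theta)=\lambda\Big\{\delta\chi\Big(\frac{\theta-\theta_0}\delta\Big)+\delta\chi\Big(\frac{\theta+\theta_0}\delta\Big)-2\chi\Big(\frac\theta{\delta^2}\Big)\Big\}.$$

The three bumps have disjoint supports and total integral zero. Hence, $Y$ is well defined and smooth, with $|Y|\le2\lambda\delta^2$. Put

$$f(\theta):=1+\frac12\int_0^\theta\frac{Y(s)}{\cos^2\gamma(s)}\,ds+\frac12Y(\theta)\tan\gamma(\theta).$$

This function is even and $2\pi$-periodic, and $f-f^*=Y\tan\gamma$. Differentiation and the definition of $\eta$ give

$$\dot f=\frac{rY}{2\cos^3\gamma}+\frac12\dot Y\tan\gamma,\qquad\eta=\frac{\sin^2\gamma\cos\gamma}r\,\dot Y. \tag{B.8}$$

On the negative bump, $|\tan\gamma|\le C\delta^2$. Therefore, $|\ddot Y\tan\gamma|\le C\lambda$ everywhere, and $|f-1|+|\dot f|+|\ddot f|\le C\lambda$.

View $H:=fh_0(v)$ as a function of $\phi$. For $f\equiv1$, we would have $H+d^2H/d\phi^2=1$. We can thus fix $\lambda$, depending on $\alpha$ only, such that $H>0$ and $H+d^2H/d\phi^2\ge1/2$ for all small $\delta$. Then $H$ is the support function of a strictly convex planar body $K_2$, symmetric about the $u$-axis. Since $H-1/2$ is also a support function, $K_2$ contains the disc of radius $1/2$ centred at $z-v/2$, where $z$ is given by (B.1).

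Let $K\subset\mathbb R^d$ be obtained by revolving $K_2$ about the $u$-axis, and let $\rho$ be its support function. In every plane containing $u$, the section of $K$ is a copy of $K_2$, and $F(v)=\{z\}$.

*Step 2: the BDP.* On the positive bumps, $\sin^2\gamma\ge1/C$, so that $\dot Y\le C\eta$. With $\eta_+:=\max(\eta,0)$, the definition of $f$ and (B.8) therefore give

$$-C\delta^4\le\eta\le C\delta,\qquad\eta(\theta_0)\ge\delta/C,\qquad|f-1|\le C\delta^2,\qquad|\dot f|+|\dot f^*|\le C(\delta^2+\eta_+).$$

Let $s:=\eta_+/2-A\delta^4$, where $A$ is a large constant, and let $w:=-(1+s)\omega_0(v)z$. We claim that $w\in K_2$. By the disc property at $z^*$, it is enough to show that

$$\|z^*-w\|^2\le(z^*-w)'v^*. \tag{B.9}$$

Given $A$, take $\delta$ so small that $A\delta^2\le1$, $|s|\le1/10$ and $|f^*-1|\le1/10$. For $A$ large, (B.2) yields

$$(z^*-w)'v^*=r^*\cos\gamma\,\{(1+s)\eta-sf^*\}\ge(\eta_++A\delta^4)/C.$$

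On the other hand, (B.1) and $\omega_0(v)r=r^*$ yield

$$\|z^*-w\|\le C\{|(1+s)f-f^*|+|\dot f|+|\dot f^*|\}\le C(\delta^2+\eta_+),$$

so that $\|z^*-w\|^2\le C(\delta^4+\delta\eta_+)$. These constants do not depend on $A$. Choosing first $A$ large and then $\delta$ small proves (B.9).

We have shown that $\omega(v)\ge(1+\eta_+/2-A\delta^4)\omega_0(v)$. Thus, $b_\rho\ge b_0-A\delta^4$ everywhere and, for small $\delta$, $b_\rho\ge b_0+\delta/C$ on $\{u\}^\perp$. Taking $\delta=(\varepsilon/A)^{1/4}$ concludes the proof. □

## Appendix C: Proofs for Section 4

We use two classical results. The planar Blaschke–Santaló inequality (see Chapter 10 of [12]) states that an origin-symmetric convex body $D\subset\mathbb R^2$ with support function $h_D$ satisfies

$$\mathrm{area}(D)\times\frac12\int_{\mathcal S^1}\frac{dv}{h_D(v)^2}\le\pi^2, \tag{C.1}$$

where $dv$ is arc length. The area formula (see Section 3.3 of [4]) states that, for a Lipschitz function $t$ and a measurable $\psi\ge0$,

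$$\int\psi(\theta)|\dot t(\theta)|\,d\theta=\int\sum_{\theta:\,t(\theta)=s}\psi(\theta)\,ds.$$

In both lemmas below, $d=2$, $e(\theta)=(\cos\theta,\sin\theta)'$, and $p(\theta):=1/\|e(\theta)\|_K$ is the radial function of $K$, which is positive and Lipschitz. A star still denotes evaluation at $\theta+\pi$.

**Lemma C.1.** *We have*

$$\int_0^{2\pi}pp^*\,d\theta\times\int_{\mathcal S^1}\frac{dv}{h(v)h(-v)}\le4\pi^2.$$

PROOF OF LEMMA C.1. Let $D$ be the convex hull of the points $\sqrt{pp^*}\,e(\theta)$. It is origin-symmetric and has area at least $\frac12\int pp^*\,d\theta$. If $v'e(\theta)\ge0$, then $p\,v'e(\theta)\le h(v)$ and $p^*v'e(\theta)\le h(-v)$. Hence, $h_D(v)^2\le h(v)h(-v)$, and (C.1) gives the result. □

**Lemma C.2.** *Let $t:=p^*/p$ and $\Lambda>0$. Define*

$$\Theta:=\{\theta\in[0,2\pi):|\log t(\theta)|<\Lambda\},\qquad V:=\{v:\max(\omega(v),\omega(-v))<\exp\Lambda\}.$$

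*Then,*

$$\int_\Theta\frac{\dot t^2}{t^2pp^*}\,d\theta\le\int_V\frac{1-b_\rho(v)-b_\rho(-v)}{b_\rho(v)b_\rho(-v)}\,\frac{dv}{h(v)h(-v)}.$$

PROOF OF LEMMA C.2. For $s>0$, let $H(s,\cdot)$ be the support function of $L_s:=sK\cap(-K)$. The set $\{(s,y):y\in L_s\}$ is convex, so $H(\cdot,v)$ is concave.

Put $s_0:=\omega(v)$ and $s_1:=1/\omega(-v)$. By (2.1), $s_0\le h(-v)/h(v)\le s_1$. If $s\le s_0$, then $sF(v)\subset L_s$, so that $H(s,v)=sh(v)$. If $s\ge s_1$, then $-F(-v)\subset L_s$, so that $H(s,v)=h(-v)$. On $[s_0,s_1]$, bounding $H(\cdot,v)$ from below by its affine interpolant gives

$$\int_{s_0}^{s_1}\frac{ds}{H(s,v)^2}\le\frac{s_1-s_0}{s_0h(v)h(-v)}=\frac{1-b_\rho(v)-b_\rho(-v)}{b_\rho(v)b_\rho(-v)}\,\frac1{h(v)h(-v)}. \tag{C.2}$$

Now fix $\theta\in\Theta$ at which $p$ and $p^*$ are differentiable and $\dot t\ne0$. The point $y:=p^*e(\theta)=tp\,e(\theta)$ lies on the boundaries of both $tK$ and $-K$. These bodies have unique outer unit normals $e(\theta+a_1)$ and $e(\theta+a_2)$ at $y$, where $a_1,a_2\in(-\pi/2,\pi/2)$ satisfy

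$$\tan a_1=-\dot p/p,\qquad\tan a_2=-\dot p^*/p^*.$$

In particular, $|\tan a_1-\tan a_2|=|\dot t|/t>0$. Let $I_\theta$ be the shorter open arc between the two normals.

Any $v\in I_\theta$ is a positive combination of these linearly independent normals, so $y$ is the unique maximizer of $x\mapsto v'x$ over $L_t$. This has two consequences. First, the arcs $I_\theta$ associated with a common value of $t$ are disjoint. Second,

$$\int_{I_\theta}\frac{dv}{H(t,v)^2}=\Big|\int_{a_1}^{a_2}\frac{da}{(p^*\cos a)^2}\Big|=\frac{|\dot t|}{t(p^*)^2}=\frac{|\dot t|}{t^2pp^*}. \tag{C.3}$$

Moreover, $v\in I_\theta$ is normal to neither $tK$ nor $-K$ at $y$, so $H(t,v)<\min\{th(v),h(-v)\}$. This forces $s_0<t<s_1$, which, since $\theta\in\Theta$, also gives $v\in V$.

By (C.3), the area formula and the disjointness of the arcs,

$$\int_\Theta\frac{\dot t^2}{t^2pp^*}\,d\theta=\int_0^\infty\sum_{\theta\in\Theta:\,t(\theta)=s}\int_{I_\theta}\frac{dv}{H(s,v)^2}\,ds\le\int_V\int_{s_0}^{s_1}\frac{ds}{H(s,v)^2}\,dv,$$

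where $I_\theta$ is taken to be empty for the values of $\theta$ excluded above. The result now follows from (C.2). □

PROOF OF THEOREM 4.1. Write $\Delta:=\mathrm{gap}(\rho)$. We may assume that $\Delta<(1-\beta)/2$, since the claimed bound is smaller than $(1-\beta)/2$.

We first reduce to the plane. By Proposition 2.2(iii), there is a unit vector $u$ with $h(u)/h(-u)=\sigma=(1+\alpha)/(1-\alpha)$. By Fubini's theorem, there is a plane $\Pi$ containing $u$ such that $b_\rho(v)+b_\rho(-v)\ge1-\Delta$ almost everywhere on its unit circle. The projection of $K$ onto $\Pi$ has support function $h|_\Pi$, hence has the same $\sigma$. Its face at $v\in\Pi$ is the projection of $F(v)$, so projecting can only increase $\omega(v)$. We may therefore assume that $d=2$ and that $b_\rho(v)+b_\rho(-v)\ge1-\Delta$ almost everywhere.

The periodic function $\log t$ from Lemma C.2 takes the values $\pm\log\sigma$, and $\log\sigma\ge\Lambda$. It thus crosses $(-\Lambda,\Lambda)$ at least twice per period, so $\int_\Theta|\dot t|/t\,d\theta\ge4\Lambda$. The Cauchy–Schwarz inequality gives

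$$16\Lambda^2\le\int_0^{2\pi}pp^*\,d\theta\times\int_\Theta\frac{\dot t^2}{t^2pp^*}\,d\theta. \tag{C.4}$$

For $v\in V$, both $b_\rho(v)$ and $b_\rho(-v)$ are smaller than $m:=(1+\beta)/2$. Expanding $\{m-b_\rho(v)\}\{m-b_\rho(-v)\}\ge0$ shows that, almost everywhere on $V$,

$$b_\rho(v)b_\rho(-v)\ge m(1-\Delta-m)=\tfrac14(1+\beta)(1-\beta-2\Delta).$$

Combining this with (C.4) and Lemmas C.1–C.2, we obtain

$$16\Lambda^2\le4\pi^2\,\frac{4\Delta}{(1+\beta)(1-\beta-2\Delta)}.$$

Solving for $\Delta$ establishes the result. □

PROOF OF THEOREM 4.2. Spatial quantiles give $G(\alpha)\le\alpha^2$.

For $\alpha\le1/2$, apply Theorem 4.1 with $\beta=\alpha$. Since $2\alpha\le\Lambda\le\log3$, we get $G(\alpha)\ge3\alpha^2/(\pi^2+3\log^23)>\alpha^2/5$. For $\alpha>1/2$, taking $\beta=1/2$ gives

$$G(\alpha)\ge\frac{3\log^23}{4(\pi^2+3\log^23)}>0.067>\frac1{15}.$$

Taking $\beta=\alpha\to0$ yields $\liminf G(\alpha)/\alpha^2\ge4/\pi^2$.

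It remains to construct matching losses. Fix $\xi>0$, and consider the $2\pi$-periodic function equal to $1-2|\phi|/\pi$ on $[-\pi,\pi]$. Convolving it with a narrow even kernel and rescaling gives a smooth even function $a$ with

$$a(\phi+\pi)=-a(\phi),\qquad\max a=1,\qquad|\dot a|\le2/\pi+\xi.$$

For small $\alpha$, we have $1+\alpha(a+\ddot a)>0$. Thus, $e(\phi)\mapsto1+\alpha a(\phi)$ is the support function of a strictly convex planar body that is symmetric about the first axis. Revolve this body about that axis, and let $\rho$ be the resulting support function. Then $\sigma=(1+\alpha)/(1-\alpha)$, so that $\min b_\rho=(1-\alpha)/2$.

By rotational symmetry, $\omega$ can be computed in the plane. The support point at $e(\phi)$ is $\{1+\alpha a(\phi)\}e(\phi)+\alpha\dot a(\phi)e(\phi+\pi/2)$, which gives

$$\frac1{\omega(e(\phi))}=\max_{|s|\le\pi}\frac{\{1+\alpha a(\phi)\}\cos s+\alpha\dot a(\phi)\sin s}{1-\alpha a(\phi+s)}.$$

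In what follows, $a$ is fixed, $\alpha\to0$, and all estimates are uniform in $\phi$. The ratio equals $\cos s+O(\alpha)$ in $C^1$ norm, so its maximizers satisfy $s=O(\alpha)$. For such $s$, its logarithm is

$$\log\frac{1+\alpha a(\phi)}{1-\alpha a(\phi)}+2\alpha\dot a(\phi)s-\frac{s^2}2+O(\alpha^3).$$

Maximizing in $s$, and adding the results at $\phi$ and $\phi+\pi$, we obtain for $v=e(\phi)$

$$\frac1{\omega(v)\omega(-v)}-1=4\alpha^2\dot a(\phi)^2+O(\alpha^3).$$

The left-hand side equals $\{1-b_\rho(v)-b_\rho(-v)\}/\{b_\rho(v)b_\rho(-v)\}$, and $b_\rho(v)b_\rho(-v)\le1/4$. Hence, $\mathrm{gap}(\rho)\le(2/\pi+\xi)^2\alpha^2+O(\alpha^3)$. Since $\xi$ is arbitrary, the result is proved. □

## Appendix D: Proofs for Section 5

PROOF OF THEOREM 5.1. Part (ii) follows from Proposition 2.1 and the lower bound at $-v$. For Part (i), it is therefore enough to prove the lower bounds.

Consider a contamination of size $cn<n$ along which the constrained quantiles $\mu_k$ are unbounded. After passing to a subsequence, we may assume that $\|\mu_k\|\to\infty$ and $\mu_k/\|\mu_k\|\to e$. Any unchanged observation $x_j$ is feasible, so

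$$M_k(\mu_k)\le M_k(x_j)\le M_k(0)+2\|x_j\|.$$

Lemma A.1 then yields $(1-c)h_{\alpha,u}(-e)\le c\,h_{\alpha,u}(e)$, that is, $c\ge(1-\alpha u'e)/2$. This proves the global bound.

If the contamination is in direction $v$, then $\mu_k$ is the sum of a bounded vector and a non-negative combination of vectors whose directions tend to $v$. Hence, $e=v$, which proves the lower bound in (5.1).

For Part (iii), the assumption implies that $P$ is not supported on a line. The population objective $\mu\mapsto\int\{h_{\alpha,u}(x-\mu)-h_{\alpha,u}(x)\}\,dP(x)$ is thus strictly convex, with unique minimizer $\mu_{\alpha,u}(P)$. By the strong law of large numbers and convexity, its empirical version converges locally uniformly, almost surely. All unconstrained sample minimizers therefore converge to $\mu_{\alpha,u}(P)$.

This limit is interior to the convex hull of finitely many support points, each of which is almost surely a limit of observations. Hence, for $n$ large, the convex hull of the sample contains a fixed neighbourhood of $\mu_{\alpha,u}(P)$. The constrained and unconstrained minimizers then coincide. □
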